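# Optimal Low-Rank Approximation from Length-Squared Samples with O(k) Vectors of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank $k$ approximation of an $m\times n$ matrix $A$ from columns drawn independently with probabilities proportional to their squared lengths. Drineas, Frieze, Kannan, Vempala, and Vinay (2004) store $O(k/\epsilon^2)$ such columns and use their Singular Value Decomposition (SVD) to find $P$ with $\|A-P\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2$. We give an algorithm that also draws $O(k/\epsilon^2)$ columns, reads each of them once, holds only $O(k)$ vectors at any time, and achieves the stronger bound

$$\|A-P\|_F\le\|A-A_k\|_F+\epsilon\|A\|_F .$$

No spectral gap is assumed, and the sample size involves neither the dimensions nor logarithmic factors. Up to constants, the error is the best possible from such a sample, and the memory is the size of the output. The best gap-free bound known to us for this amount of memory needs $\tilde O(k^3/\epsilon^2)$ samples for the weaker guarantee. The algorithm is a block power method with a random step size, which we analyze by treating the step size as a complex variable.

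**Keywords:** Singular Value Decomposition, length-squared sampling, streaming PCA, products of random matrices

## 1. Introduction

A small random sample of the columns of a matrix determines a good low-rank approximation to the whole matrix. To get a better approximation one draws a larger sample, and the standard algorithm then needs more memory. In this paper we show that the extra memory is unnecessary. For every sample size, $O(k)$ vectors suffice to reach the optimal error up to a constant factor.

We first determine the optimal error when memory is unlimited (Section 3). We then prove an inequality for products of random matrices, which is our main tool (Section 4). The algorithm and its analysis are in Section 5, and Section 6 compares them with earlier work.

### 1.1. *The sampling problem*

Let $A\neq0$ be a real $m\times n$ matrix with columns $A^{(i)}$, and let $A_k$ be its best rank $k$ approximation. A *sample* is the unit vector

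$$x=A^{(i)}/\|A^{(i)}\|,\qquad\text{where } i \text{ has probability } \|A^{(i)}\|^2/\|A\|_F^2 .$$

An algorithm receives independent samples one at a time and has no other access to $A$. It returns an $m\times k$ matrix $H$ with orthonormal columns, which defines the approximation $P=HH^TA$.

The main theorem of Drineas et al. (2004, Theorem 3) takes $H$ to be the top $k$ left singular vectors of $O(k/\epsilon^2)$ samples. With constant probability this gives

$$\|A-P\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2, \tag{1}$$

$$\|A-P\|_2^2\le\|A-A_k\|_2^2+\epsilon\|A\|_F^2. \tag{2}$$

Their algorithm stores the whole sample and takes $O(mk^2/\epsilon^4+k^3/\epsilon^6)$ time.

### 1.2. *An algorithm whose memory does not grow with the sample*

Our algorithm uses $O(k/\epsilon^2)$ samples, stores $O(mk)$ numbers, and takes $O(mk^2/\epsilon^2)$ time. With constant probability it achieves

$$\|A-P\|_F\le\|A-A_k\|_F+\epsilon\|A\|_F. \tag{3}$$

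This implies (1) and (2) with $3\epsilon$ in place of $\epsilon$. It is much stronger than (1) when $A$ is close to rank $k$, since the excess squared error is only $2\epsilon\|A\|_F\|A-A_k\|_F+\epsilon^2\|A\|_F^2$.

| Method | Samples | Memory | Guarantee |
|---|---|---|---|
| SVD of the sample (Drineas et al., 2004) | $O(k/\epsilon^2)$ | $O(mk/\epsilon^2)$ | (1) |
| Frequent Directions (Ghashami et al., 2016) on the sample | $O(k/\epsilon^2)$ | $O(mk/\epsilon)$ | (1) |
| Oja's algorithm (Allen-Zhu & Li, 2017) | $\tilde O(k^3/\epsilon^2)$ | $O(mk)$ | (1) |
| This paper | $O(k/\epsilon^2)$ | $O(mk)$ | (3) |

With unlimited memory, (3) has a short proof (Lemma 1). Most of our work goes into obtaining it with $O(k)$ vectors.

### 1.3. *A random step size*

The core of the algorithm is the familiar update $Y\leftarrow(I+rX)Y$, where $X$ is the second-moment matrix of a fresh batch of samples. The volume spanned by the columns of $Y$ can grow at nearly the maximum rate only while they span a good subspace. It is therefore enough to prove that the volume grows quickly.

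Concentration arguments are costly here, because the volume can fluctuate by factors exponential in $k$. We use instead the fact that the relevant determinant is a polynomial in $r$. Its derivative at $0$ is easy to compute, and its modulus is easy to bound from above in the right half of the complex plane. These two facts force it to be large for most real $r$, so the algorithm picks $r$ at random.

## 2. Linear algebra background

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Logarithms are natural. The orthogonal projection onto a subspace $\mathcal U$ is $\Pi_{\mathcal U}$. A Gaussian matrix has independent $N(0,1)$ entries.

Let $M=\mathbf E\,xx^T=AA^T/\|A\|_F^2$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$ sum to 1. Let $v_1,\dots,v_m$ be corresponding orthonormal eigenvectors, and put $V_j=(v_1,\dots,v_j)$. Define

$$\tau=\sum_{i>k}\lambda_i=\frac{\|A-A_k\|_F^2}{\|A\|_F^2},\qquad \mathrm{exc}(H)=\sum_{i\le k}\lambda_i-\mathbf{Tr}(H^TMH).$$

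Then $\|A-HH^TA\|_F^2=(\tau+\mathrm{exc}(H))\|A\|_F^2$.

A *batch of size $b$* is the matrix $X=b^{-1}\sum_{j=1}^b x_jx_j^T$ formed from $b$ fresh samples. Using only independence and $\|x\|\le1$, we have

$$\mathbf EX=M,\qquad \mathbf E(X-M)^2=\frac{\mathbf E(\|x\|^2xx^T)-M^2}{b}\preceq \frac Mb. \tag{4}$$

We often use interlacing: if $B$ is Hermitian and $Q$ has $q$ orthonormal columns, the $i$th largest eigenvalue of $Q^*BQ$ is at most that of $B$. In particular $\mathbf{Tr}(Q^*BQ)$ is at most the sum of the $q$ largest eigenvalues of $B$ (Ky Fan's inequality).

For a matrix $B$, let $t_j(B)=(\sum_{i>j}\sigma_i^2(B))^{1/2}$. We need the following case of Theorems 10.5 and 10.6 of Halko, Martinsson, and Tropp (2011). Let $B$ be $m\times m$, let $2\le j\le m/2$, and let $G$ be an $m\times2j$ Gaussian matrix. If $\Pi$ projects onto the range of $BG$, then

$$\mathbf E\|(I-\Pi)B\|_F\le\sqrt3\,t_j(B),\qquad \mathbf E\|(I-\Pi)B\|_2\le3\sigma_{j+1}(B)+\frac{4t_j(B)}{\sqrt j}. \tag{5}$$

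Finally, if $G$ is a $q\times q$ Gaussian matrix, then $(\det G)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_q^2$. By concavity, $\mathbf E\log(\chi_j^2/j)\ge\mathbf E\log\chi_1^2>-2$. Hence

$$\mathbf E\log(\det G)^2\ge q\log q-3q. \tag{6}$$

## 3. Sampling with unlimited memory

### 3.1. A lower bound

The following standard application of Assouad's method shows what error we should aim for.

**Theorem 1.** *Let $k\ge2$ and $k/c\le t\le1/2$. For every algorithm that uses $c$ samples, there is a matrix $A$ with $\tau\le t$ on which, with probability at least $1/7$,*

$$\mathrm{exc}(H)\ge\frac1{24}\sqrt{\frac{(k-1)t}{c}} .$$

**Proof:** Put $h=k-1$ and $\gamma=\frac13\sqrt{h/(ct)}\le\frac13$. Choose signs $\vartheta_1,\dots,\vartheta_h$ uniformly at random. Let $M$ be diagonal, with one entry $1-t$ and, for each $j$, the pair of entries $t(1+\vartheta_j\gamma)/(2h)$ and $t(1-\vartheta_j\gamma)/(2h)$. Take $A=M^{1/2}$.

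Let $\Pi=HH^T$, let $\Pi'$ be the optimal projection, and let $\ell_j\in[0,2]$ be the sum of $|\Pi_{ii}-\Pi'_{ii}|$ over the $j$th pair. Both projections have trace $k$, so

$$\mathrm{exc}(H)=\sum_i\Big(M_{ii}-\frac t{2h}\Big)(\Pi'_{ii}-\Pi_{ii})\ge\frac{t\gamma}{2h}\sum_j\ell_j .$$

The inequality holds because every term of the first sum is nonnegative.

For a fixed $H$, the values of $\ell_j$ under the two choices of $\vartheta_j$ add up to 2. The Kullback–Leibler divergence between the two corresponding laws of the $c$ samples is

$$\frac{ct\gamma}h\log\frac{1+\gamma}{1-\gamma}\le\frac{3ct\gamma^2}h=\frac13 .$$

By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbf E\ell_j\ge1/2$. The average of the $\ell_j$ lies in $[0,2]$, and is therefore at least $1/4$ with probability at least $1/7$. This remains true for some fixed choice of the signs. □

For $k=1$, the same argument with $h=t=1$ and without the entry $1-t$ gives $\mathrm{exc}(H)=\Omega(1/\sqrt c)$. Thus $\Omega(k/\epsilon^2)$ samples are necessary even for (1).

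### 3.2. A sharper bound for the SVD of the sample

We state the next lemma for vectors of length at most 1, since we will apply it to projections of samples.

**Lemma 1.** *Let $y$ be a random vector with $\|y\|\le1$. Let $M'=\mathbf Eyy^T$, and let $\tau'$ be the sum of all but its $k$ largest eigenvalues. Let $\Pi$ project onto the top $k$ eigenvectors of the average $X$ of $c$ independent copies of $yy^T$. Then*

$$\big(\mathbf E\,\mathbf{Tr}(M'(I-\Pi))\big)^{1/2}\le\sqrt{\tau'}+2\sqrt{k/c}.$$

**Proof:** Let $J$ project onto the top $k$ eigenvectors of $M'$. Put $J^\perp=I-J$, $N=X-M'$ and $\ell=\mathbf{Tr}(M'(I-\Pi))$. Since $\mathbf{Tr}(X(\Pi-J))\ge0$, we have $\ell-\tau'\le\mathbf{Tr}(N(\Pi-J))$. Write

$$\Pi-J=-J(I-\Pi)-J^\perp(I-\Pi)J+J^\perp\Pi J^\perp .$$

The matrix $N$ vanishes on the kernel of $M'$, and $\|M'^{1/2}(I-\Pi)\|_F^2=\ell$. Taking inverses on the range of $M'$ and applying Cauchy–Schwarz to the three terms, we get

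$$\ell-\tau'\le2\|NJM'^{-1/2}\|_F\sqrt\ell+\sqrt k\,\|NJ^\perp\|_F .$$

By (4), the squares of the two norms have expectations at most $k/c$ and $\tau'/c$. Hence

$$\mathbf E\ell-\tau'\le2\sqrt{k/c}\,\big(\sqrt{\mathbf E\ell}+\sqrt{\tau'}\big),$$

which gives the claim. □

Taking $y=x$ shows that the algorithm of Drineas et al. (2004) itself satisfies (3) with $O(k/\epsilon^2)$ samples.

## 4. Products of random matrices

Let $X_1,\dots,X_T$ be independent batches of size $b$, and let $1\le q\le m$. For complex $z$ define

$$Z(z)=(I+zX_T)\cdots(I+zX_1),$$

$$\psi(z)=T\sum_{i\le q}\log\big|1+z(\lambda_i+1/b)\big|-\mathbf E\log\big|\det(V_q^TZ(z)V_q)\big|. \tag{7}$$

The function $\psi$ measures how far the volume growth of the random product falls short of that of $(I+z(M+I/b))^T$.

**Lemma 2.** *For every $R>0$, if $r$ is uniform in $[R/2,R]$, then $\mathbf E_r\psi(r)\le2RTq/b$.*

**Proof:** We first show that $\psi(z)\ge0$ when $\mathrm{Re}\,z\ge0$, allowing the value $+\infty$. Put $\tilde M=M+I/b$. By (4), $\mathbf EX_t^2\preceq\tilde M^2$, so

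$$\mathbf E(I+zX_t)^*(I+zX_t)\preceq I+2(\mathrm{Re}\,z)\tilde M+|z|^2\tilde M^2 .$$

The $q$ largest eigenvalues of the right side are $|1+z(\lambda_i+1/b)|^2$ for $i\le q$. Let $Y$ be a fixed complex $m\times q$ matrix of rank $q$, and let $Y'=(I+zX_t)Y$, which also has rank $q$. Concavity of $\log\det$ and interlacing give

$$\mathbf E\log\det(Y'^*Y')\le\log\det(Y^*Y)+2\sum_{i\le q}\log|1+z(\lambda_i+1/b)| .$$

Apply this $T$ times, starting from $V_q$. Since $|\det(V_q^TZV_q)|^2\le\det(V_q^TZ^*ZV_q)$, we obtain $\psi(z)\ge0$.

Next, $f(z)=\det(V_q^TZ(z)V_q)$ is a polynomial with $f(0)=1$ and $f'(0)=\sum_t\mathbf{Tr}(V_q^TX_tV_q)$. Thus $\mathbf Ef'(0)=T\sum_{i\le q}\lambda_i$, and the derivative of $\psi$ at $0$ along the real axis is $Tq/b$. We now use the following lemma, proved in the appendix.

**Lemma 3.** *Let $\psi(z)=\sum_j\beta_j\log|1-\omega_jz|$ be a finite sum, with $\beta_j$ real and $\omega_j$ complex. Suppose that $\beta_j\le0$ whenever $\mathrm{Re}\,\omega_j>0$, and that $\psi(iy)\ge0$ for almost all real $y$. Put $\kappa=\psi'(0)=-\sum_j\beta_j\mathrm{Re}\,\omega_j$. Then $\int_0^R\psi(r)\,dr\le\kappa R^2$ for every $R>0$.*

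The batches take finitely many values, and each possible $f$ is a product of factors $1-\omega z$. So (7) has the required form. Its only terms with positive coefficients have $\omega=-(\lambda_i+1/b)<0$. Since $\psi\ge0$ on $[0,R/2]$, we conclude that

$$\mathbf E_r\psi(r)\le\frac2R\int_0^R\psi(r)\,dr\le\frac{2RTq}b .$$

□

## 5. The streaming SVD algorithm

The algorithm builds a subspace $\mathcal S$ of dimension $24k$ that contains a good $k$-dimensional subspace, and then applies Lemma 1 inside $\mathcal S$. If $m\le24k$, we take $\mathcal S=\mathbb R^m$ and run only step 4. Below, $K_0\ge1$ is the absolute constant of Lemma 4.

> **Streaming SVD Algorithm**
>
> **Input:** integers $1\le k\le m$ and $c\ge k$, and a stream of samples.
> **Output:** an $m\times k$ matrix $H$.
>
> 1. *Choose a scale.* Take a batch $X_0$ of size $c$ and an $m\times16k$ Gaussian matrix $G_0$, and compute $F=X_0G_0$. Let $\gamma$ be the distance from column $4k+1$ of $F$ to the span of its first $4k$ columns. Set
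> $$s=K_0\Big(\frac\gamma{\sqrt k}+\frac1c\Big),\qquad b=\max\big\{k,\lceil\sqrt{c/s}\,\rceil\big\},\qquad T=\lfloor c/b\rfloor .$$
> 2. *Iterate.* Draw $r$ uniformly from $[1/(2s),1/s]$ and $t^*$ uniformly from $\{0,\dots,T-1\}$. Let $Y$ be an $m\times8k$ Gaussian matrix. For $t=1,\dots,t^*$, take a batch $X_t$ of size $b$ and replace $Y$ by an orthonormal basis of the range of $(I+rX_t)Y$.
> 3. *Form the subspace.* Take a batch $X'$ of size $c$. Let $\mathcal S$ be a subspace of dimension $24k$ containing the columns of $F$ and of $X'Y$.
> 4. *Reduce the rank.* Let $Q$ be an orthonormal basis of $\mathcal S$, and take a batch $X''$ of size $c$. Return $H=QU$, where $U$ holds the top $k$ eigenvectors of $Q^TX''Q$.

All random choices are independent. Since $s\ge1/c$, we have $b\le c$ and $T\ge1$.

### 5.1. Implementation details and running time

We measure memory in real numbers and time in arithmetic operations. As usual, the eigendecomposition of a $d\times d$ matrix is charged $O(d^3)$.

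**Theorem 2.** *The algorithm uses at most $4c$ samples and reads each of them once. It needs $O(mk)$ memory and $O(mkc)$ time.*

**Proof:** Step 2 uses at most $bT\le c$ samples, and each other step uses $c$. No batch is stored. A product $XY$ is accumulated as $b^{-1}\sum_jx_j(x_j^TY)$, at a cost of $O(mk)$ per sample, and $Q^TX''Q$ is accumulated from the vectors $Q^Tx_j$. At any time we hold a constant number of matrices of size at most $m\times24k$. There are $O(T)=O(c/k)$ orthonormalizations, each costing $O(mk^2)$. The final eigendecomposition costs $O(k^3)$. □

### 5.2. Theoretical analysis

**Theorem 3.** *There is an absolute constant $K\ge1$ such that, for every $A$ and every $c\ge k$, the matrix $P=HH^TA$ satisfies*

$$\|A-P\|_F^2\le\|A-A_k\|_F^2+K\left(\sqrt{\frac kc}\,\|A\|_F\|A-A_k\|_F+\frac kc\|A\|_F^2\right),$$

$$\|A-P\|_2^2\le\|A-A_k\|_2^2+K\left(\sqrt{\frac kc}\,\|A\|_F\|A-A_k\|_F+\frac kc\|A\|_F^2\right)$$

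*with probability at least $3/4$. In particular, (3) holds with this probability when $c\ge K^2k/\epsilon^2$.*

**Proof:** Put

$$\bar\tau=\tau+k/c,\qquad \eta=\sqrt{k\bar\tau/c},$$

so that $k/c\le\eta\le\sqrt{k\tau/c}+k/c$. For the first bound we must show that $\mathrm{exc}(H)\lesssim\eta$ with probability at least $3/4$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $Q^TMQ$. By interlacing $\theta_i\le\lambda_i$, so $\sum_{i>k}\theta_i\le\tau$. Lemma 1, applied to $y=Q^Tx$, gives

$$\mathbf E\big(\mathrm{exc}(H)\mid\mathcal S\big)\le\sum_{i\le k}(\lambda_i-\theta_i)+8\eta. \tag{8}$$

If $m\le24k$, the sum is zero and Markov's inequality gives the first bound. So assume $m>24k$.

*The scale.* Define

$$\mu=\lambda_{2k}+\frac1c,\qquad \nu=\sum_{i\le8k,\ \lambda_i>0}\frac{\|(X_0-M)v_i\|^2}{\lambda_i},$$

and let $\mathcal F$ be the range of $F$. The next lemma is proved in the appendix.

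**Lemma 4.** *If $K_0$ is a large enough absolute constant, then with probability at least $9/10$,*

$$\|(I-\Pi_{\mathcal F})X_0\|_2\le s,\qquad\lambda_{8k}\le s,\qquad s^2\lesssim\frac{\bar\tau\mu}k,\qquad\nu\lesssim\frac kc. \tag{9}$$

Fix an outcome of step 1 that satisfies (9). All expectations below are conditional on it. Put $\rho=\bar\tau/(ks)$. Since $k\lambda_{2k}\le\tau$, we have $\mu\le\bar\tau/k$. The third bound in (9) therefore gives

$$1\lesssim\rho,\qquad s/\mu\lesssim\rho. \tag{10}$$

In particular $s\lesssim1/k$, and so $k\lesssim\sqrt{c/s}$. Together with $s\ge1/c$, this yields

$$\sqrt{c/s}\le b\lesssim\sqrt{c/s},\qquad\sqrt{cs}\lesssim T,\qquad r/b\le1. \tag{11}$$

Let $q$ be the larger of $\#\{i:\lambda_i>s\}$ and $\#\{i\le k:\lambda_i>1/c\}$. Then $q<8k$ and $\lambda_{q+1}\le s$. Also $\lambda_i\le1/c$ for $q<i\le k$, so

$$\sum_{i\le k}(\lambda_i-\theta_i)\le\sum_{i\le q}(\lambda_i-\theta_i)+\frac kc. \tag{12}$$

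We will show that the sum on the right has expectation $\lesssim\eta$. We may assume $q\ge1$. Either $\lambda_q>s$ or $\lambda_q\ge\max\{\lambda_k,1/c\}\ge\mu/2$. In both cases (10) gives

$$s/\lambda_q\lesssim\rho. \tag{13}$$

*A weighted volume.* Fix $r$ for the moment, and imagine that all $T$ batches of step 2 are drawn. Let $G$ consist of the first $q$ columns of the Gaussian matrix of that step. Define

$$Y_t=(I+rX_t)\cdots(I+rX_1)G .$$

The range of $Y_{t^*}$ lies in the range of the final $Y$. Put

$$D=I+r(M+I/b),\qquad W=rMD^{-1},\qquad\Phi_t=\log\det(Y_t^TWY_t).$$

Let $d_i$ and $w_i$ be the eigenvalues of $D$ and $W$ belonging to $v_i$, and let $\Lambda=\sum_{i\le q}\log d_i$. Since $\lambda_q>0$ and each factor $I+rX_t$ is invertible, $\Phi_t$ is integrable. For the same reason the range $\mathcal U_t$ of $M^{1/2}Y_t$ almost surely has dimension $q$.

The weight $W$ keeps the dimension $m$ out of the bounds. We have $0\preceq W\preceq I$, and by (10), (11) and (13),

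$$\mathbf{Tr}\,W\le k+\frac\tau s\lesssim k\rho,\qquad \frac1{w_i}\le1+\frac{4s}{\lambda_i}\lesssim\rho\quad(i\le q). \tag{14}$$

*An upper bound on the growth.* Using (4), $W\preceq I$ and $rM=WD$,

$$\mathbf E(I+rX_t)W(I+rX_t)\preceq W(I+rM)^2+\frac{r^2}bM=W\Big((I+rM)^2+\frac rbD\Big)\preceq WD^2 .$$

Let $\phi(a)=\log\det(Y_t^TWD^aY_t)$, so that $\phi(0)=\Phi_t$. By concavity of $\log\det$,

$$\mathbf E(\Phi_{t+1}\mid Y_t)\le\phi(2).$$

The Cauchy–Binet formula in the basis $v_1,\dots,v_m$ writes $e^{\phi(a)}$ as a nonnegative combination of the functions $\prod_{i\in J}d_i^a$ with $|J|=q$. Thus $\phi$ is convex and $\phi'\le\Lambda$, which gives $\phi(2)-\phi(0)\le\phi'(1)+\Lambda$. Since $WD=rM$, differentiation gives $\phi'(1)=\mathbf{Tr}(\Pi_{\mathcal U_t}\log D)$. Define

$$\Delta_t=\Lambda-\mathbf{Tr}(\Pi_{\mathcal U_t}\log D)\ge0 .$$

Summing over $t$, we obtain

$$\sum_{t<T}\mathbf E\Delta_t\le2T\Lambda+\mathbf E\Phi_0-\mathbf E\Phi_T. \tag{15}$$

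By concavity again, $\mathbf E\Phi_0\le q\log\mathbf{Tr}\,W$.

*A lower bound on the growth.* Write $Z=Z(r)$, so that $Y_T=ZG$. Since $W\succeq\sum_{i\le q}w_iv_iv_i^T$,

$$\Phi_T\ge\sum_{i\le q}\log w_i+\log\det(V_q^TZG)^2 .$$

Given $Z$, the matrix $V_q^TZG$ is distributed as $(V_q^TZZ^TV_q)^{1/2}$ times a $q\times q$ Gaussian matrix. Moreover $\det(V_q^TZZ^TV_q)\ge\det(V_q^TZV_q)^2$. By (6) and (7),

$$\mathbf E\Phi_T\ge\sum_{i\le q}\log w_i+q\log q-3q+2T\Lambda-2\psi(r).$$

Substituting in (15) gives

$$\sum_{t<T}\mathbf E\Delta_t\le2\psi(r)+\sum_{i\le q}\log\frac{e^3\,\mathbf{Tr}\,W}{q\,w_i}.$$

By (14) and the inequality $\log y\le4y^{1/4}$, the last sum is $\lesssim q(k\rho^2/q)^{1/4}\lesssim k\sqrt\rho$.

Now average over $r$ and $t^*$. Lemma 2 with $R=1/s$, followed by (10) and (11), gives

$$s\,\mathbf E\Delta_{t^*}\lesssim\frac kb+\frac{sk\sqrt\rho}T\lesssim k\sqrt{\frac{s\rho}c}=\eta. \tag{16}$$

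*From volume to approximation error.* Let $\bar M=\sum_i\min\{\lambda_i,2s\}v_iv_i^T$. For a subspace $\mathcal U$ of dimension $q$, put

$$\xi(\mathcal U)=\sum_{i\le q}\min\{\lambda_i,2s\}-\mathbf{Tr}(\Pi_{\mathcal U}\bar M).$$

On $[0,2s]$, the derivative of $\lambda\mapsto\log(1+r/b+r\lambda)$ is at least $r/4\ge1/(8s)$. So the function

$$\lambda\mapsto8s\log(1+r/b+r\lambda)-\min\{\lambda,2s\}$$

is nondecreasing on $[0,\infty)$. Ky Fan's inequality, applied to $8s\log D-\bar M$, now gives

$$\xi(\mathcal U_t)\le8s\Delta_t. \tag{17}$$

The quantity $\xi$ undercharges errors in directions whose eigenvalues exceed $2s$. The subspace $\mathcal F$ repairs these errors, as the next lemma shows. Its proof is in the appendix.

**Lemma 5.** *Fix the outcomes of steps 1 and 2. Suppose that (9) holds, that $q\le8k$, and that $\lambda_{q+1}\le s$. If $\mathcal U$ is a $q$-dimensional subspace of the range of $M^{1/2}Y$, then, with the expectation taken over $X'$,*

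$$\mathbf E\sum_{i\le q}(\lambda_i-\theta_i)\le9\,\xi(\mathcal U)+2\nu+\frac{4q}c .$$

Apply the lemma to $\mathcal U_{t^*}$. By (9), (16) and (17), the expectation of its right side is $\lesssim\eta$. With (8) and (12), we get $\mathbf E\,\mathrm{exc}(H)\lesssim\eta$ for every outcome of step 1 satisfying (9). By Markov's inequality, $\mathrm{exc}(H)\lesssim\eta$ with overall probability at least $(9/10)^2>3/4$. This proves the first bound.

The second bound follows by an observation of Gu (2015). Since $P$ has rank at most $k$, we have $\sigma_i(A-P)\ge\sigma_{i+k}(A)$ for all $i$. Using this for $i\ge2$ gives

$$\|A-P\|_2^2-\|A-A_k\|_2^2\le\|A-P\|_F^2-\|A-A_k\|_F^2 .$$

Finally, the right side of the first bound is at most $(\|A-A_k\|_F+K\sqrt{k/c}\,\|A\|_F)^2$, which gives (3). □

For $k\ge2$ and every $t\in[k/c,1/2]$, Theorem 1 shows that the Frobenius bound has the optimal order over the matrices with $\tau\le t$. The algorithm does not need to know $t$.

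### 5.3. Reducing the failure probability

Let $0<\delta\le1/2$, and choose $c$ so that (3) holds with probability at least $3/4$. Run the algorithm $L=\lceil\log(2/\delta)\rceil$ times in succession. After each run, estimate $\ell=\mathbf E\|(I-HH^T)x\|^2$ by an average $\hat\ell$ over $\lceil\epsilon^{-2}\log(4L/\delta)\rceil$ fresh samples. Keep only the candidate with the smallest estimate so far.

The divergence between Bernoulli laws with means $a$ and $\ell$ is at least $(\sqrt a-\sqrt\ell)^2$. So the Chernoff–Hoeffding bound gives $|\hat\ell^{1/2}-\ell^{1/2}|\le\epsilon$ in all runs, except with probability $\delta/2$. Some run satisfies (3), except with probability $4^{-L}\le\delta/2$. The candidate we keep therefore satisfies (3) with $3\epsilon$ in place of $\epsilon$, with probability at least $1-\delta$.

The memory is still $O(mk)$, and the number of samples is

$$O\left(\frac{(k+\log(1/\delta))\log(1/\delta)}{\epsilon^2}\right).$$

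For $\delta\ge e^{-k}$, this matches the sample size in Theorem 3 of Drineas et al. (2004).

## 6. Recent related work and conclusions

Length-squared sampling is due to Frieze, Kannan, and Vempala (2004), and our step 3 uses their estimate for sampled matrix–vector products. The guarantee (1) also appears in Drineas, Kannan, and Mahoney (2006), and recent work still uses it in that form (Bhattacharjee et al., 2026). Relative error is possible with more access to $A$, for instance through adaptive sampling (Deshpande et al., 2006; Epperly, 2026) or ridge leverage scores (Cohen, Musco, & Musco, 2017).

Error bounds that improve when $A$ is nearly of rank $k$ are familiar in online PCA. The bound of Warmuth and Kuzmin (2008) yields (3) with an extra factor $\log(m/k)$ in the sample size and an $m\times m$ matrix in memory. Nie, Kotłowski, and Warmuth (2016) prove online lower bounds related to Theorem 1. The weighted perturbation argument of Lemma 1 is in the spirit of Reiss and Wahl (2020).

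Several methods reduce the memory while leaving it dependent on $\epsilon$. Frequent Directions keeps $O(k/\epsilon)$ vectors. The stochastic gradient method of Arora, Cotter, and Srebro (2013) needs $O(k/\epsilon^2)$ samples, but that guarantee does not bound the rank of its iterates by $O(k)$. Boutsidis, Woodruff, and Zhong (2016) obtain relative error in two passes over $A$ with $O(mk)+\mathrm{poly}(k/\epsilon)$ memory. When $m$ exceeds that polynomial, running their two passes on two independent samples is a natural alternative route to (1). Our memory bound has no such additive term, and stays fixed as the sample grows.

The iteration in step 2 goes back to Oja (1982). Batched forms were studied by Mitliagkas, Caramanis, and Jain (2013) and by Hardt and Price (2014). Jain et al. (2016) and Huang, Niles-Weed, and Ward (2021) obtain sharp rates under a spectral gap, and Shamir (2016) gives a gap-free analysis for $k=1$.

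The closest result known to us is that of Allen-Zhu and Li (2017). From $\tilde O(k/\alpha^2)$ samples and $O(mk)$ memory, they obtain orthonormal vectors whose Rayleigh quotients are at least $\lambda_i-\alpha$ for $i\le k$. Taking $\alpha=\epsilon/k$ gives the entry in our table. Their bound also contains logarithms of the dimension.

Using subharmonicity to bound matrix products from below is an idea of Herman (1983). We were also guided by the complex interpolation inequalities of Sutter, Berta, and Tomamichel (2017). Lemma 3 is an elementary relative of Carleman's formula for a half-plane. Norm growth has been used before to analyze Oja's algorithm, for example by Price and Xun (2024).

Two limitations should be noted. First, the memory bound relies on the samples arriving independently. It does not apply to the two-pass implementation of Drineas et al. (2004) on an arbitrarily ordered file. Second, those authors show that $O(1/\epsilon^2)$ samples suffice for (2) alone, whereas we obtain (2) only through the Frobenius bound. We do not know whether (2) can be achieved with $O(1/\epsilon^2)$ samples and $O(k)$ vectors for all $k$ and $\epsilon$.

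## Appendix

**Proof of Lemma 3:** Put $\tilde\omega_j=-\bar\omega_j$ if $\mathrm{Re}\,\omega_j>0$, and $\tilde\omega_j=\omega_j$ otherwise. Define

$$\psi_0(z)=\sum_j\beta_j\log|1-\tilde\omega_jz|,\qquad\kappa_0=\psi_0'(0).$$

The functions $\psi$ and $\psi_0$ agree on the imaginary axis. For $\mathrm{Re}\,\omega\le0$ and $r>0$, the Poisson formula gives

$$\log|1-\omega r|=\frac1\pi\int_{-\infty}^\infty\frac{r\log|1-i\omega y|}{r^2+y^2}\,dy .$$

Consequently

$$\frac{\psi_0(r)}r=\frac1\pi\int_{-\infty}^\infty\frac{\psi(iy)}{r^2+y^2}\,dy$$

is nonnegative and nonincreasing in $r$. Its limit at $0$ is $\kappa_0$. Hence $\kappa_0\ge0$ and $\psi_0(r)\le\kappa_0r$.

It remains to bound the reflected terms. With sums over those $j$ for which $a_j=\mathrm{Re}\,\omega_j>0$,

$$\psi(r)-\psi_0(r)=\sum_j|\beta_j|\log\left|\frac{1+\bar\omega_jr}{1-\omega_jr}\right|,\qquad\kappa-\kappa_0=2\sum_j|\beta_j|a_j .$$

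Since $|1-\omega_jr|\ge|1-a_jr|$,

$$\left|\frac{1+\bar\omega_jr}{1-\omega_jr}\right|^2=1+\frac{4a_jr}{|1-\omega_jr|^2}\le\left(\frac{1+a_jr}{1-a_jr}\right)^2 .$$

For every $t>0$ we have

$$\int_0^t\log\left|\frac{1+y}{1-y}\right|dy=(1+t)\log(1+t)+(1-t)\log|1-t|\le2t^2 .$$

For $t<1$ this follows from $\log(1\pm t)\le\pm t$. For $t\ge1$ the first term is at most $(2\log2)t^2$ and the second is at most $1/e$. Substituting $y=a_jr$, we get

$$\int_0^R\psi(r)\,dr\le\frac{\kappa_0R^2}2+2R^2\sum_j|\beta_j|a_j\le\kappa R^2 .$$

□

**Proof of Lemma 4:** Write $t_j=t_j(X_0)$, and let $\Pi$ project onto the span of the first $4k$ columns of $F$. We show that each of four bounds holds with probability at least $0.98$, with constants that do not involve $K_0$.

(a) $\nu\lesssim k/c$. By (4), $\mathbf E\nu\le8k/c$, and Markov's inequality applies.

(b) $\gamma^2\lesssim\tau\mu$. By (4),

$$\mathbf Et_{2k}^2\le\mathbf E\|X_0(I-V_{2k}V_{2k}^T)\|_F^2\le\sum_{i>2k}\Big(\lambda_i^2+\frac{\lambda_i}c\Big)\le\tau\mu .$$

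By (5), $\mathbf E\gamma\le\mathbf E\|(I-\Pi)X_0\|_F\le\sqrt3\,\mathbf Et_{2k}$. Apply Markov's inequality.

(c) $t_{4k}\lesssim\gamma$. Given $X_0$ and $\Pi$, the variable $\gamma^2$ is distributed as $\sum_ia_ig_i^2$. Here the $g_i$ are independent standard Gaussians, $a_i\ge0$, and

$$a=\sum_ia_i=\|(I-\Pi)X_0\|_F^2\ge t_{4k}^2 .$$

If $a=0$ there is nothing to prove. Otherwise, for $\zeta>0$, the exponential Markov inequality gives

$$\mathbf{Pr}(\gamma^2\le\zeta a)\le e^{1/2}\prod_i\Big(1+\frac{a_i}{\zeta a}\Big)^{-1/2}\le\sqrt{e\zeta}.$$

Take $\zeta$ to be a small constant.

(d) $\|(I-\Pi_{\mathcal F})X_0\|_2\lesssim t_{4k}/\sqrt k$. Given $X_0$, use (5) with $j=8k$, the bound $\sigma_{8k+1}(X_0)\le t_{4k}/\sqrt{4k}$, and Markov's inequality.

We also have, for every outcome,

$$\lambda_{8k}\le\max\{t_{4k}/\sqrt k,\ \nu/k\}. \tag{18}$$

To see this, suppose $\lambda_{8k}>0$, and let $B$ have columns $v_i/\sqrt{\lambda_i}$ for $i\le8k$. In Frobenius norm, $MB$ is at distance at least $\sqrt{4k\lambda_{8k}}$ from every matrix of rank at most $4k$. On the other hand, $X_0B$ is within $t_{4k}/\sqrt{\lambda_{8k}}$ of such a matrix, and $\|X_0B-MB\|_F=\sqrt\nu$. So

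$$2\sqrt{k\lambda_{8k}}\le t_{4k}/\sqrt{\lambda_{8k}}+\sqrt\nu,$$

which implies (18).

Now suppose that (a)–(d) all hold, which happens with probability at least $9/10$. For $K_0$ large enough, (c) and (d) give the first bound in (9), while (a), (c) and (18) give the second. By (b),

$$s^2\lesssim\frac{\tau\mu}k+\frac1{c^2}\le\frac{\bar\tau\mu}k,$$

which is the third. The fourth is (a). □

**Proof of Lemma 5:** Write $\xi=\xi(\mathcal U)$. Every $u\in\mathcal U$ equals $M^{1/2}y$ for some $y$ in the range of $Y$, and then $X'y\in\mathcal S$. By (4),

$$\mathbf E\,\mathbf{dist}^2(M^{1/2}u,\mathcal S)\le\mathbf E\|(X'-M)y\|^2\le\|u\|^2/c. \tag{19}$$

Let $\mathcal L$ be spanned by the $v_i$ with $\lambda_i>2s$, and let $h\le q$ be its dimension. Choose a subspace $\mathcal U'\subseteq\mathcal U\cap\mathcal L^\perp$ of dimension $q-h$, and put $\mathcal K=\mathcal L\oplus\mathcal U'$. Since $\bar M\preceq2sI$ and $\bar M=M$ on $\mathcal L^\perp$,

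$$\mathbf{Tr}(\Pi_{\mathcal U'}M)\ge\mathbf{Tr}(\Pi_{\mathcal U}\bar M)-2sh=\sum_{h<i\le q}\lambda_i-\xi .$$

Thus $\mathbf{Tr}(\Pi_{\mathcal K}M)\ge\sum_{i\le q}\lambda_i-\xi$.

The matrix $\Pi_{\mathcal S}M^{1/2}\Pi_{\mathcal K}$ has rank at most $q$, and its columns lie in $\mathcal S$. Its squared Frobenius distance from $M^{1/2}$ is therefore at least $1-\sum_{i\le q}\theta_i$. This squared distance equals

$$1-\mathbf{Tr}(\Pi_{\mathcal K}M)+\|(I-\Pi_{\mathcal S})M^{1/2}\Pi_{\mathcal K}\|_F^2 .$$

Hence

$$\sum_{i\le q}(\lambda_i-\theta_i)\le\xi+\|(I-\Pi_{\mathcal S})M^{1/2}\Pi_{\mathcal K}\|_F^2. \tag{20}$$

By (19), an orthonormal basis of $\mathcal U'$ contributes at most $(q-h)/c$ to the expectation of the last term.

For $\mathcal L$, take an orthonormal basis $a_1,\dots,a_h$ of eigenvectors of $\Pi_{\mathcal L}\Pi_{\mathcal U}\Pi_{\mathcal L}$, with eigenvalues $\alpha_j\in[0,1]$. Because $\lambda_{q+1}\le s$, the vectors $v_1,\dots,v_q$ are top $q$ eigenvectors of $\bar M-s\Pi_{\mathcal L}$. Ky Fan's inequality for this matrix and the subspace $\mathcal U$ gives

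$$s\sum_j(1-\alpha_j)\le\xi. \tag{21}$$

Suppose first that $\alpha_j\ge1/2$. Let $u_j=\Pi_{\mathcal U}a_j/\alpha_j\in\mathcal U$. Then $\Pi_{\mathcal L}u_j=a_j$ and $\|u_j\|^2=1/\alpha_j\le2$. So $u_j-a_j$ lies in $\mathcal L^\perp$ and has squared length at most $2(1-\alpha_j)$. It follows that

$$\|M^{1/2}(u_j-a_j)\|^2\le4s(1-\alpha_j).$$

With (19), we obtain

$$\mathbf E\,\mathbf{dist}^2(M^{1/2}a_j,\mathcal S)\le8s(1-\alpha_j)+4/c .$$

Suppose next that $\alpha_j<1/2$. Let $y_j=M^{-1/2}a_j$, with the inverse taken on $\mathcal L$. Then $My_j=M^{1/2}a_j$ and $\|y_j\|^2\le1/(2s)$. Since $\mathcal F\subseteq\mathcal S$, the first bound in (9) gives

$$\begin{aligned}\mathbf{dist}^2(M^{1/2}a_j,\mathcal S)&\le2\|(X_0-M)y_j\|^2+2s^2\|y_j\|^2\\&\le2\|(X_0-M)y_j\|^2+2s(1-\alpha_j).\end{aligned}$$

The sum of $\|(X_0-M)y_j\|^2$ over these $j$ is at most $\|(X_0-M)M^{-1/2}\Pi_{\mathcal L}\|_F^2\le\nu$.

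Adding all contributions and using (21), the last term in (20) has expectation at most $8\xi+2\nu+4q/c$. □
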